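# A SHORT PROOF OF THE SUPERLINEAR CONVERGENCE OF THE RESTARTED COLUMN-UPDATING METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract** — *Gomes-Ruggiero and Martínez showed that the Column-Updating method in Hilbert space, restarted with the true derivative every $q$ iterations, converges locally and superlinearly to a zero at which the derivative is invertible. We derive their theorem from one induction, in which a single quantity controls both the step and the update. The derivative is required to be continuous only at the zero, and no Lipschitz condition is used.*

**Key Words:** Quasi-Newton methods, column updating, restarts, superlinear convergence.

## 1. INTRODUCTION

The Column-Updating method (CUM) is a secant method for $F(x)=0$ that changes one column of the approximate derivative $B_k$ at each iteration. It is due to Martínez [7], who gave a local convergence theorem for a restarted version in finite dimensions. Further convergence results for CUM and for its inverse variant appear in [8] and [6]. (We describe these three papers from their abstracts.)

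The work closest to ours is that of Gomes-Ruggiero and Martínez [4]. Their main result, Theorem 3.1, concerns equations in Hilbert space, with $B_k=F'(x^k)$ whenever $k$ is a multiple of a fixed integer $q$. It gives local superlinear convergence to a zero $x^*$ at which $F'$ is invertible, under a Lipschitz condition on $F'$ at $x^*$. The proof follows the bounded deterioration approach of Broyden, Dennis and Moré [1]. It uses six lemmas and has three stages:

*a)* The error $\|B_{k+1}-F'(x^*)\|$ is bounded in terms of both $\|B_k-F'(x^*)\|$ and the errors of the iterates.

*b)* Recursively defined majorants in two variables are used to match a neighborhood of $x^*$ with a neighborhood of $F'(x^*)$, which gives linear convergence.

*c)* The same majorants show that $B_k\to F'(x^*)$, and a further lemma turns this into superlinear convergence.

We compare $B_k$ with all the derivatives on a ball $D$ around $x^*$ at once, by means of
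$$d_k=\sup_{x\in D}\|F'(x)-B_k\|.$$
This number is a Lipschitz constant for $F-B_k$ on $D$. Applied to the pair $x^k,x^*$, it bounds the next error. Applied to the pair $x^k,x^{k+1}$, it bounds the update and gives $d_{k+1}\le(1+M)d_k$, where $M$ is a parameter of the method. The errors of the iterates do not enter this recursion, so the majorants and the second neighborhood are not needed. The resulting contraction factor tends to zero with the radius of $D$. Since a restart begins a new run in a smaller ball, superlinear convergence follows from the same estimate.

The ingredients have precedents. Measuring a linear approximation $B$ by the Lipschitz constant of $F-B$ is a classical device in inverse and open mapping theorems (see Graves [5]). Dahan and Vaccon [2, Theorem 4.2] bound a secant correction directly by its residual, without a Lipschitz condition on the derivative, to obtain linear convergence over non-archimedean fields. What we offer is the use of $d_k$ as the only measure of the quality of $B_k$, and the short proof that results.

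Section 2 recalls the algorithm. Section 3 contains the theorem and its proof, which uses only the mean value inequality and the Neumann series. Section 4 comments on the scope of the argument.

## 2. STATEMENT OF THE ALGORITHM

Throughout, $X$ and $Y$ are real Hilbert spaces and $\{e_j\}$ is a finite or countable orthonormal basis of $X$. The map $F:\Omega\to Y$ is Fréchet differentiable on an open convex set $\Omega\subset X$, and $J=F'$. Operators carry the operator norm. For $u\in Y$ and $v\in X$, the operator $u\otimes v:x\mapsto\langle v,x\rangle u$ has norm $\|u\|\,\|v\|$.

Fix an integer $q\ge1$ and a number $M>0$. The following is Algorithm 2.1 of [4], with the stopping case made explicit.

**ALGORITHM 2.1:** *Choose $x^0\in\Omega$. For $k=0,1,2,\dots$, put $B_k=J(x^k)$ if $q$ divides $k$, and set*
$$s_k=-B_k^{-1}F(x^k),\qquad x^{k+1}=x^k+s_k. \tag{2.1}$$
*Stop if $s_k=0$. Otherwise, unless $q$ divides $k+1$, take any index $j_k$ maximizing $|\langle e_j,s_k\rangle|$ and set*
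$$y_k=F(x^{k+1})-F(x^k),\qquad \theta_k=\min\left\{1,\frac{M|\langle e_{j_k},s_k\rangle|}{\|s_k\|}\right\},$$
$$B_{k+1}=B_k+\theta_k\,\frac{(y_k-B_ks_k)\otimes e_{j_k}}{\langle e_{j_k},s_k\rangle}. \tag{2.2}$$

When $s_k\ne0$, its coordinates are square summable and not all zero. Hence $j_k$ exists and the denominator in (2.2) does not vanish. The definition of $\theta_k$ gives $\theta_k/|\langle e_{j_k},s_k\rangle|\le M/\|s_k\|$, so the update (2.2) satisfies
$$\|B_{k+1}-B_k\|\le M\,\frac{\|y_k-B_ks_k\|}{\|s_k\|}. \tag{2.3}$$

## 3. LOCAL CONVERGENCE RESULTS

**Assumptions on $F$**

We suppose that $F(x^*)=0$ for some $x^*\in\Omega$, and that:

*a)* $J(x^*)$ has a bounded inverse, whose norm is denoted by $\beta$;

*b)* $J$ is continuous at $x^*$.

The hypotheses of [4] consist of these, together with continuity of $J$ on all of $\Omega$ and
$$\|J(x)-J(x^*)\|\le L\|x-x^*\|\qquad(x\in\Omega). \tag{3.1}$$
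The next theorem therefore contains Theorem 3.1 of [4].

**THEOREM 3.1:** *Under assumptions a) and b), there is $\varepsilon>0$ such that Algorithm 2.1 is well defined whenever $\|x^0-x^*\|\le\varepsilon$. It then either stops at $x^*$, or generates an infinite sequence of points $x^k\ne x^*$ with*
$$x^k\to x^*\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=0.$$

The proof rests on one lemma. Let $D_\rho$ be the closed ball with center $x^*$ and radius $\rho>0$. For $D_\rho\subset\Omega$, put
$$\omega(\rho)=\sup_{x,z\in D_\rho}\|J(x)-J(z)\|,\qquad r(\rho)=2\beta(1+M)^{q-1}\omega(\rho).$$
The function $r$ is nondecreasing, and by *b)* it tends to $0$ as $\rho\to0$.

**LEMMA 3.1:** *Let $D_\rho\subset\Omega$, $r(\rho)\le\frac12$ and $x^0\in D_\rho$. Then Algorithm 2.1 is well defined, and each of its steps satisfies*
$$\|x^{k+1}-x^*\|\le r(\rho)\,\|x^k-x^*\|. \tag{3.2}$$

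*Proof:* Put $d_k=\sup_{x\in D_\rho}\|J(x)-B_k\|$. The mean value inequality [3, (8.5.4)] says that a differentiable map whose derivative has norm at most $d$ on a convex set is $d$-Lipschitz on that set. For the map $F-B_k$ it gives
$$\|F(z)-F(x)-B_k(z-x)\|\le d_k\|z-x\|\qquad(x,z\in D_\rho). \tag{3.3}$$
We show by induction, for as long as the algorithm runs, that
$$x^k\in D_\rho\qquad\text{and}\qquad d_k\le(1+M)^{k\bmod q}\,\omega(\rho). \tag{3.4}$$
When $q$ divides $k$, the second assertion follows from the first, because $B_k=J(x^k)$. In particular, (3.4) holds for $k=0$. Suppose that it holds for some $k$, so that $2\beta d_k\le r(\rho)\le\frac12$.

*The step.* The operator $T=J(x^*)^{-1}(J(x^*)-B_k)$ has norm at most $\beta d_k<\frac12$. By the Neumann series, $B_k=J(x^*)(I-T)$ is invertible and $\|B_k^{-1}\|\le2\beta$. From (2.1) and $F(x^*)=0$,
$$B_k(x^{k+1}-x^*)=F(x^*)-F(x^k)-B_k(x^*-x^k).$$
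Thus (3.3) gives $\|x^{k+1}-x^*\|\le2\beta d_k\|x^k-x^*\|$. This proves (3.2) and shows that $x^{k+1}\in D_\rho$.

*The update.* If the algorithm stops or restarts at this point, nothing more is needed. Otherwise, (3.3) gives $\|y_k-B_ks_k\|\le d_k\|s_k\|$, and by (2.3),
$$d_{k+1}\le d_k+\|B_{k+1}-B_k\|\le(1+M)\,d_k.$$
Hence (3.4) holds for $k+1$. □

*Proof of Theorem 3.1:* Choose $\varepsilon>0$ with $D_\varepsilon\subset\Omega$ and $r(\varepsilon)\le\frac12$. By Lemma 3.1, the algorithm is well defined and each step at least halves the distance to $x^*$. In particular, $s_k=0$ forces $x^k=x^*$, and the converse is clear from (2.1).

Suppose that the algorithm does not stop, so that $x^*\neq x^k\to x^*$. If $q$ divides $p$, then $x^p,x^{p+1},\dots$ is itself a run of Algorithm 2.1 with initial point $x^p$. Lemma 3.1, applied to this run with $\rho=\|x^p-x^*\|\le\varepsilon$, yields
$$\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\le r\big(\|x^p-x^*\|\big)\qquad\text{for all }k\ge p. \tag{3.5}$$
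The right-hand side tends to $0$ as $p\to\infty$ through the multiples of $q$. □

*Remark:* If (3.1) also holds, then $r(\rho)\le C\rho$ with $C=4\beta L(1+M)^{q-1}$. Multiplying the inequalities (3.5) for $k=p,\dots,p+q-1$ gives
$$\|x^{p+q}-x^*\|\le C^q\,\|x^p-x^*\|^{q+1}\qquad\text{whenever } q \text{ divides } p.$$
Each cycle therefore has order at least $q+1$, as in Shamanskii's method [9], where $B_k$ is kept fixed between restarts.

## 4. CONCLUSIONS

The local superlinear convergence theorem of [4] follows from two applications of inequality (3.3), one to the step and one to the update.

Section 3 uses neither the inner product nor any property of the update other than (2.3). Under assumptions *a)* and *b)*, Theorem 3.1 thus holds in Banach spaces for every update that satisfies (2.3) and is restarted with the true derivative every $q$ iterations. Broyden's update in Hilbert space is an example, with $M=1$.

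The restarts are essential to the argument, since they keep the factor $(1+M)^{k\bmod q}$ bounded. We make no claim about CUM without restarts.

## REFERENCES

[1] C. G. Broyden, J. E. Dennis and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl. 12 (1973), 223-246.

[2] X. Dahan and T. Vaccon, *On a non-archimedean Broyden method*, Proceedings of ISSAC 2020; arXiv:2009.01511.

[3] J. Dieudonné, *Foundations of Modern Analysis*, Academic Press, New York, 1960.

[4] M. A. Gomes-Ruggiero and J. M. Martínez, *The column-updating method for solving nonlinear equations in Hilbert space*, RAIRO Modél. Math. Anal. Numér. 26 (1992), 309-330.

[5] L. M. Graves, *Some mapping theorems*, Duke Math. J. 17 (1950), 111-114.

[6] V. L. R. Lopes and J. M. Martínez, *Convergence properties of the inverse column-updating method*, Optim. Methods Softw. 6 (1995), 127-144.

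[7] J. M. Martínez, *A quasi-Newton method with modification of one column per iteration*, Computing 33 (1984), 353-362.

[8] J. M. Martínez, *On the convergence of the column-updating method*, Mat. Apl. Comput. 12 (1993), 83-94.

[9] V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J. 19 (1967), 118-122.
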